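# THE CAPACITY OF THE HOPFIELD MODEL FOR MIXTURES OF PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many patterns a well of the Hopfield model can mix. A well is a local maximum of the limiting free energy as a function of all the overlaps. At load $\alpha$ and at any temperature, every well mixes fewer than $0.15/\alpha$ patterns. The largest load at which some well mixes exactly $n$ patterns is $(c_*+o(1))/n$, where $c_*\approx0.0695$ is given by a theta function. Consequently, for loads between $0.075$ and $0.138$, the zero-temperature model has retrieval wells and no mixed well. We also lower Zhou's upper bound on the critical capacity at positive temperature from $2$ to $0.15$. Replica symmetry is not assumed. Starting from Zhou's formula on slices, we show that at a well, symmetry breaking only replaces the hyperbolic tangent in the mean-field equations by another sigmoid.

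**Contents**

1. Introduction
2. The free energy at fixed overlaps
3. The equations of a well
4. Upper bounds on the order
5. Wells of large order

## 1. Introduction

Let $\xi^1,\dots,\xi^M$ be independent uniform points of $\Sigma_N=\{-1,1\}^N$, where $M/N$ tends to the load $\alpha>0$. With overlaps $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$, the Hopfield energy [9] is
$$H_N(\sigma)=-\frac N2\sum_{\mu\le M}m_\mu(\sigma)^2 .$$
Besides the patterns, this energy stores mixtures such as $\operatorname{sgn}(\xi^1+\xi^2+\xi^3)$. At zero load and zero temperature, the majority of any odd number of patterns is stable [3], and mixtures persist at very small positive load [11].

Zhou [14] recently located the load at which the free energy at fixed overlap with one pattern loses its well. Mixtures enter that work through a supremum over an unbounded number of retained patterns, and a merging inequality bounds their height. The inequality does not say which mixtures are wells themselves. We ask how many retained patterns a well can use at a given load.

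There are two difficulties. First, there is no list of candidates: the overlaps may be unequal, may live on many scales, and could be infinite in number. Second, the free energy involves an unknown Parisi measure, which is not expected to be a point mass at low temperature. We show that a well sees this measure only through one sigmoid function and two numbers. We then prove bounds that hold for every sigmoid and every overlap vector.

### 1.1. Free energy at fixed overlaps

We view $m(\sigma)=(m_1(\sigma),\dots,m_M(\sigma),0,\dots)$ as a point of $\ell^2$. We write $|\cdot|$ for the $\ell^2$ norm, $|\cdot|_\infty$ for the sup norm, and $B(m,\varepsilon)$ for the closed sup-norm ball. For $A\subset\ell^2$ and $T=1/\beta>0$, let
$$p_N(A):=\frac TN\log\Big(2^{-N}\sum_{\sigma:\,m(\sigma)\in A}e^{-\beta H_N(\sigma)}\Big).$$
At $T=0$, let $p_N(A)$ be the maximum of $-H_N/N$ over the same configurations. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

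**Proposition 1.1** (The landscape). *For $\alpha>0$ and $T\ge0$, there is a function $\Lambda_T:\ell^2\to[-\infty,\infty)$ such that, for every $m\in\ell^2$:*

(a) *if $c<\Lambda_T(m)$, then for every $\varepsilon>0$, w.o.p. $p_N(B(m,\varepsilon))\ge c$;*

(b) *if $c>\Lambda_T(m)$, then for some $\varepsilon>0$, w.o.p. $p_N(B(m,\varepsilon))\le c$.*

These properties determine $\Lambda_T$ and make it upper semicontinuous for the sup norm. We keep the sign convention of [14], so favourable states have large $\Lambda_T$.

A *well* is a point $m\ne0$ at which $\Lambda_T$ is finite and has a local maximum, not necessarily strict, for the $\ell^2$ norm. Its *order* is its number of nonzero coordinates. Let $\alpha_n(T)$ be the supremum of the loads at which $\Lambda_T$ has a well of order $n$, with $\sup\emptyset=0$, and let $\alpha_n:=\sup_{T\ge0}\alpha_n(T)$.

### 1.2. Bounds at every temperature

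The overlaps of a well cannot be arbitrarily small.

**Theorem 1.2** (Gap). *Let $\alpha>0$ and $T\ge0$, and let $m$ be a well. For every $\mu$,*
$$m_\mu=0\qquad\text{or}\qquad m_\mu^2>\tfrac{20}{3}\,\alpha\,|m|^2 .$$
*In particular, the order $n$ of $m$ is finite and $\alpha n<3/20$.*

The constant $3/20$ cannot be lowered to $0.138$, by the case $n=1$ and Theorem 1.5(c) below. For large $n$ it can be improved. Let $g$ be the standard Gaussian density, and put
$$\vartheta(u):=2\sum_{k\in2\mathbb Z+1}g(k/u),\qquad \rho_*:=\max_{u>0}\{u-\vartheta(u)\},\qquad c_*:=\frac2\pi\rho_*^2 .\tag{1.1}$$
Poisson summation gives $u-\vartheta(u)=2u\sum_{j\ge1}(-1)^{j-1}e^{-\pi^2j^2u^2/2}$. This function is positive and vanishes at $0$ and $\infty$, so the maximum is attained. Numerically, $\rho_*\approx0.3304$ and $c_*\approx0.0695$.

**Theorem 1.3** (Large order). *There is a universal constant $C$ such that, for all $\alpha>0$ and $T\ge0$, a well of order $n$ satisfies $\alpha n\le c_*+Cn^{-1/6}$.*

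### 1.3. Wells at low temperature

The constant $c_*$ is reached, for both parities of $n$, by wells with an extensive energy barrier.

**Theorem 1.4** (Existence). *Let $0<c_0<c_*$. There is $\Delta>0$ such that the following holds when $n$ is large enough and $\alpha n$ is close enough to $c_0$. There are sets $U\subset V\subset\ell^2$, with $U$ at positive sup-norm distance from the complement of $V$, such that:*

(a) *for $0\le T\le\Delta/n$, the maximum of $\Lambda_T$ on $V$ is attained in $U$, at a well of order $n$;*

(b) *w.o.p., $\ \min\{H_N(\sigma):m(\sigma)\in V\setminus U\}\ge\min\{H_N(\sigma):m(\sigma)\in U\}+\Delta N/n$.*

These wells are local maxima for the sup norm too, so the choice of norm in our definition does not affect $c_*$. For large $N$, any path of single spin flips from $U$ to the complement of $V$ crosses $V\setminus U$. By a union bound, (b) holds for all choices of the $n$ patterns at once.

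### 1.4. Main theorem

Let $\alpha_{\mathrm c}(T)$ be the critical capacity of [14]. It is the supremum of the loads at which the free energy at fixed overlap with one pattern fails to be nonincreasing on $(0,1)$.

**Theorem 1.5** (Capacity for mixtures).

(a) *For every $n$, $\alpha_n\le3/(20n)$. Moreover,*
$$\lim_{n\to\infty}n\,\alpha_n=\lim_{n\to\infty}n\,\alpha_n(0)=c_* .$$

(b) *As $\alpha\to0$, the largest order of a well is $(c_*+o(1))/\alpha$, both at $T=0$ and over all temperatures.*

(c) *For $\alpha\ge3/40$, every well at every temperature has order one. At $T=0$, wells of order one exist for all $\alpha\le0.138198129$.*

(d) *For every $T>0$, $\alpha_{\mathrm c}(T)\le3/20$.*

### 1.5. Relation to prior work

Ali, Boursier, Chen, Ho, Issa and Mourrat [2] identified the equilibrium free energy, using the slice method of Boursier and Mourrat [6]. They showed that one retained pattern suffices for the global maximum. Zhou [14] treated the profile in one overlap, and proved $0.138198129\le\alpha_{\mathrm c}(0)\le0.13820106$ and $\alpha_{\mathrm c}(T)\le2$ for $T>0$. The curve $\alpha_{\mathrm c}(T)$ is studied numerically in [1]. These works do not bound the order of a local maximum.

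Our proofs rest on the preprints [2, 14], and Subsection 2.1 states what we take from them. Two ideas also come from [14]: the use of the heat flow below the support of the Parisi measure (Lemmas 4.13 and 5.17 there), and the two-sided bound of Lemma 5.10 there, which we extend to mixtures. The only computer-assisted statement we use is Zhou's lower bound, in the second sentence of Theorem 1.5(c).

On the existence side, Newman [11] obtained mixtures at sufficiently small load. Gayrard [8] constructed a large family of mixtures that are exact local minima of $H_N$ for $M$ up to a constant times $N/\log N$. We know of no earlier sharp threshold for mixtures at positive load. Like [14], we study the landscape of the overlaps. Our upper bounds do not apply to configurations that are only stable under single flips, which are far more numerous [10].

### 1.6. Comparison with physics

The replica symmetric computation of Amit, Gutfreund and Sompolinsky [4] gives capacities of about $0.138$ for one pattern and $0.03$ for the symmetric mixture of three. Thus $3/40$ in Theorem 1.5(c) is presumably not optimal. The constant $c_*$ is the value one obtains formally from their equations at $T=0$, for a symmetric mixture of large odd order. Theorem 1.5 shows that symmetry breaking, temperature and unequal overlaps do not change it.

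Equations like our (3.1), with a general transfer function, appear in the signal-to-noise analysis of analogue networks by Shiino and Fukai [12]. Here they are exact necessary conditions for binary spins.

### 1.7. Outline of the proof

Section 2 constructs $\Lambda_T$ and writes it as a Legendre transform. Section 3 derives three equations satisfied by every well.

Two of these equations compare the mean of a susceptibility over $[-m_\mu,m_\mu]$ with its value at the endpoints. The third says that the difference must pay for the noise of the other patterns. The susceptibility is a Gaussian convolution, so the difference is small on a short interval, and this gives the gap. When there are many overlaps, many of them are nearly equal and the susceptibility is nearly periodic. This produces $\vartheta$, and the Littlewood–Offord inequality produces the factor $2/\pi$ (Section 4).

Finally, near a majority of many patterns, two elementary bounds on the energy agree to leading order. This allows us to build the barrier directly (Section 5).

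Throughout, $\eta=(\eta_\mu)$ is a sequence of independent uniform signs and $z$ is an independent standard Gaussian. The positive constants $c,C$ may change from line to line.

## 2. The free energy at fixed overlaps

In this section, we collect the quoted results, define $\Lambda_T$, and prove Proposition 1.1.

### 2.1. Inputs

Let $T>0$. For a law $\nu$ on $[0,\bar s]$, let $\phi_\nu$ solve
$$-\partial_s\phi_\nu=\partial_u^2\phi_\nu+\nu[0,s]\,(\partial_u\phi_\nu)^2,\qquad\phi_\nu(\bar s,\cdot)=\log\cosh .$$
Put $\Psi_\nu:=\phi_\nu(0,\cdot)-\bar s$, and $W_\nu(t):=\inf_u\{\Psi_\nu(u)-ut\}$ for $|t|\le1$. Let $X$ solve $dX_s=2\nu[0,s]\,\partial_u\phi_\nu(s,X_s)\,ds+\sqrt2\,dB_s$. For $\tau>\bar s$, put
$$\mathsf d(s):=\tau-\bar s+\int_s^{\bar s}\nu[0,s']\,ds',\qquad 
\mathcal S(\tau,\nu):=(1-T)\tau+\frac\alpha2\Big[\int_0^{\bar s}\frac{ds}{\mathsf d(s)}+\log\frac{2e(\tau-\bar s)}{\alpha\beta}\Big].$$
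The functions $\Psi_\nu$ and $\mathcal S$ do not depend on the choice of $\bar s$. Since $\nu\mapsto\mathsf d$ is affine and injective, $\mathcal S(\tau,\cdot)$ is strictly convex.

**(A) The Parisi equation** [14, Proposition 4.1, Lemma 4.8, (2.1)]. The function $\Psi_\nu'$ is odd, increasing, bounded by $1$ and concave on $[0,\infty)$, and
$$\Psi_\nu''(u)=1-\int\mathbb E\big[\partial_u\phi_\nu(s,X_s)^2\,\big|\,X_0=u\big]\,\nu(ds).\tag{2.1}$$
Weak convergence of laws on $[0,\bar s]$ implies uniform convergence of $\phi_\nu$ and $\partial_u\phi_\nu$. The function $W_\nu(t)$ is jointly continuous, and convex in $\nu$.

**(B) Gaussian rows on slices** [14, Theorem 2.3, Lemma 2.1, (2.13)]. Partition the sites into types $\eta\in\{-1,1\}^r$, with proportions tending to $2^{-r}$. A *slice* $A$ is a set of configurations with prescribed magnetizations $t=(t_\eta)$ on the types. Let $G$ be a standard Gaussian matrix with $N$ columns and $(\alpha+o(1))N$ rows. Uniformly over slices,
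$$p_N^G(A):=\frac1N\mathbb E\log\Big(2^{-N}\sum_{\sigma\in A}e^{\beta|G\sigma|^2/(2N)}\Big)=\Phi_r(t)+o(1).$$
Here $\Phi_r$ is continuous, and
$$\Phi_r(t)=\max_{\tau>0}\Phi_r(\tau;t),\qquad\Phi_r(\tau;t):=\min_\nu\{\mathcal S(\tau,\nu)+\mathbb E\,W_\nu(t_\eta)\}.$$
The minimum is over laws with support in $[0,\tau)$. It is attained by a law on $[0,s_\tau]$, where $s_\tau:=2\tau^2/(\alpha+2\tau)<\tau$. The maximum is attained in a compact interval $\mathcal I\subset(0,\infty)$ that depends only on $(\alpha,\beta)$. In the notation of [14], $\Phi_r=\Phi^{(r+1)}$, $\tau=\alpha\beta v/2$, and $\nu$ is the law of $\tau y$.

**(C) Zero temperature** [14, Theorem 5.1(e), and (5.12) at $\kappa=0$, $C=1$]. Uniformly over slices, $N^{-1}\mathbb E\max_{\sigma\in A}|G\sigma|=L_r(t)+o(1)$. The function $L_r$ is continuous, and
$$\tfrac12L_r^2-T\log2\le T\Phi_r\le\tfrac12L_r^2,\qquad 
\sqrt\alpha\le L_r(t)\le\sqrt\alpha+\mathbb E_\eta\inf_u\{\mathbb E_z|u+z|-ut_\eta\}.$$
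The bound $L_r\ge\sqrt\alpha$ comes from a single configuration.

**(D) Comparison of the disorders** [2, Lemma 6.1, (6.3), (6.4), (6.20)], as recalled in [14, Subsection 3.3]. There is $C_0$ such that w.o.p. $|m(\sigma)|\le C_0$ for all $\sigma$. Fix $r$, and let $m^>(\sigma):=(m_\mu(\sigma))_{r<\mu\le M}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{M-r}$. For $\delta\in(0,1]$ and a large constant $C_1$, put
$$\mathbb D:=\{x:|x|\le C_1\sqrt N,\ |x|_\infty\le\delta\sqrt N\},\qquad 
Z_\delta(A):=2^{-N}\sum_{\sigma\in A}\int_{\mathbb D}e^{\sqrt{\beta N}\,x\cdot m^>(\sigma)}\gamma(dx).$$
There is $C_2>0$, independent of $r$ and $\delta$, such that for large $N$ and every nonempty deterministic $A\subset\Sigma_N$,
$$\big|N^{-1}\mathbb E\log Z_\delta(A)-p_N^G(A)\big|\le C_2\delta^2 .$$
Moreover, $N^{-1}\log Z_\delta(A)$ is convex and $O(N^{-1/2})$-Lipschitz in the patterns. It therefore deviates from its mean by more than $y$ with probability at most $Ce^{-cNy^2}$.

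### 2.2. The formula

For $\tau>0$, $\lambda\in\ell^2$ and $\bar s\in[s_\tau,\tau)$, let
$$F(\tau,\lambda):=\min_\nu\{\mathcal S(\tau,\nu)+\mathbb E\,\Psi_\nu(\lambda\cdot\eta)\},\tag{2.2}$$
where $\nu$ runs over the laws on $[0,\bar s]$. Since $\Psi_\nu(u)=\max_{|t|\le1}\{W_\nu(t)+ut\}$ is convex in $\nu$, the minimizer is unique.

Write $m(t):=(\mathbb E[\eta_\mu t_\eta])_{\mu\le r}$, so that $|m(t)|\le1$ by Bessel's inequality. For $\lambda\in\mathbb R^r$, the minimax theorem [13] gives
$$F(\tau,\lambda)=\max_t\{\Phi_r(\tau;t)+\lambda\cdot m(t)\}.\tag{2.3}$$
As (2.2) is $1$-Lipschitz in $\lambda$, it follows by density that $F(\tau,\cdot)$ is convex on $\ell^2$ and does not depend on $\bar s$. In particular, the minimizer is supported in $[0,s_\tau]$. Also, $F$ is continuous in $\tau$, because one $\bar s$ serves for all nearby $\tau$.

We define
$$\Phi(\tau;m):=\inf_{\lambda\in\ell^2}\{F(\tau,\lambda)-\lambda\cdot m\},\qquad\Phi(m):=\sup_{\tau>0}\Phi(\tau;m),\qquad\Lambda_T(m):=\tfrac12|m|^2+T\Phi(m).$$
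We write $m_{\le r}:=(m_1,\dots,m_r)$, and use the convention $\max\emptyset=-\infty$.

**Lemma 2.1.** *For every $m\in\ell^2$,*
$$\Phi(m)=\max_{\tau\in\mathcal I}\Phi(\tau;m)=\inf_r\max\{\Phi_r(t):m(t)=m_{\le r}\}.\tag{2.4}$$
*If $r_k\to\infty$ and $m(t^k)\to m$ coordinatewise, then $\limsup_k\Phi_{r_k}(t^k)\le\Phi(m)$. The function $\Phi$ is weakly upper semicontinuous, and depends only on the nonzero values $|m_\mu|$, counted with multiplicity.*

*Proof.* The function $x\mapsto\max\{\Phi_r(\tau;t):m(t)=x\}$ is concave and upper semicontinuous on $\mathbb R^r$. By (2.3) and duality, it equals $\inf_{\lambda\in\mathbb R^r}\{F(\tau,\lambda)-\lambda\cdot x\}$. At $x=m_{\le r}$ this is at least $\Phi(\tau;m)$. Hence $\Phi(m)$ is at most the last term of (2.4).

Given $t^k$ as in the statement, let $\tau_k\in\mathcal I$ be optimal for $t^k$. Pass to a subsequence that realizes the upper limit and has $\tau_k\to\tau$. For finitely supported $\lambda$ and large $k$, (2.3) gives $\Phi_{r_k}(t^k)\le F(\tau_k,\lambda)-\lambda\cdot m(t^k)$. Thus $\limsup_k\Phi_{r_k}(t^k)\le\Phi(\tau;m)$. Applied to maximizers in the last term of (2.4), this also closes the chain of inequalities in (2.4).

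The function $\Phi(\tau;m)$ is an infimum of functions that are jointly continuous, with the weak topology on $m$. Since $\mathcal I$ is compact, $\Phi$ is weakly upper semicontinuous. Finally, $F(\tau,\cdot)$ is convex and depends only on the law of $\lambda\cdot\eta$. Averaging over a change of signs shows that $\lambda$ may be taken to vanish off the support of $m$, which gives the last claim. □

At zero temperature, we set
$$L(m):=\inf_r\max\{L_r(t):m(t)=m_{\le r}\},\qquad\Lambda_0(m):=\tfrac12|m|^2+\tfrac12L(m)^2,$$
with $\Lambda_0(m):=-\infty$ if one of these sets is empty. By (C) and (2.4),
$$\Lambda_0-T\log2\le\Lambda_T\le\Lambda_0 .\tag{2.5}$$
All these functions equal $-\infty$ outside the unit ball.

### 2.3. The limit

*Proof of Proposition 1.1.* The inequalities (2.5) also hold for $p_N$, so it suffices to treat $T>0$. We fix $C_1\ge\sqrt\beta\,C_0+2\sqrt\alpha$ in (D).

Given $r$, the first $r$ patterns split the sites into types. W.o.p. their proportions are within any prescribed distance of $2^{-r}$. The first $r$ overlaps are then constant on each slice, and as close as we like to $m(t)$.

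Statement (B) holds along every asymptotically balanced sequence of partitions. Its error is therefore uniformly small, for large $N$, over partitions that are close enough to balanced. We condition on the first $r$ patterns and apply (D) to the polynomially many slices. For fixed $r$ and $\delta$, we obtain w.o.p.
$$\big|N^{-1}\log Z_\delta(A)-\Phi_r(t)\big|\le2C_2\delta^2\quad\text{for all slices }A.\tag{2.6}$$
Completing the square gives
$$Z_\delta(A)=2^{-N}\sum_{\sigma\in A}e^{\beta N|m^>(\sigma)|^2/2}\;\gamma\big(\mathbb D-\sqrt{\beta N}\,m^>(\sigma)\big).\tag{2.7}$$

(b) Fix $c'\in(\Lambda_T(m),c)$, and $\delta$ with $2TC_2\delta^2<c-c'$. By Lemma 2.1, for large $r$, every $t$ with $|m(t)-m_{\le r}|_\infty\le2/r$ satisfies
$$\tfrac12(|m|+r^{-1/2})^2+T\Phi_r(t)\le c'.$$
We also take $r$ so large that $\sqrt\beta\,(\sup_{\mu>r}|m_\mu|+1/r)\le\delta/2$, and put $\varepsilon=1/r$. If $m(\sigma)\in B(m,\varepsilon)$ and $|m(\sigma)|\le C_0$, then the Gaussian factor in (2.7) is at least $1/2$ for large $N$. Summing (2.6) over the slices that contain such a $\sigma$ proves (b).

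(a) Choose $r$ with $\sup_{\mu>r}|m_\mu|\le\varepsilon/2$ and $\frac12|m_{\le r}|^2+T\Phi(m)>c$. By (2.4), there is $t$ with $m(t)=m_{\le r}$ and $\Phi_r(t)\ge\Phi(m)$. Let $A$ be a slice nearest to $t$. For $\mu>r$, let $A_\mu:=A\cap\{|m_\mu(\sigma)|>\varepsilon/2\}$, and let $Z_\delta^\mu$ be defined like $Z_\delta$ with pattern $\mu$ deleted.

Since $|x_\mu|\le\delta\sqrt N$ on $\mathbb D$, we have $Z_\delta(A_\mu)\le e^{\sqrt\beta\delta N}Z_\delta^\mu(A_\mu)$. By Hoeffding's inequality, the expectation of $Z^\mu_\delta(A_\mu)$ over $\xi^\mu$ is at most $2e^{-N\varepsilon^2/8}Z_\delta^\mu(A)$. The estimate (2.6) applies to $Z_\delta^\mu$ as well. By Markov's inequality, w.o.p.
$$\sum_{\mu>r}Z_\delta(A_\mu)\le M\exp\big(N[\sqrt\beta\,\delta+4C_2\delta^2-\varepsilon^2/16]\big)\,Z_\delta(A).$$
For small $\delta$ and large $N$, this is at most $Z_\delta(A)/2$. The remaining configurations of $A$ have $m(\sigma)\in B(m,\varepsilon)$, and the Gaussian factor in (2.7) is at most $1$. Hence (2.6) gives (a) for small $\delta$. □

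## 3. The equations of a well

In this section, we reduce the optimality conditions at a well to three equations.

Call $f:\mathbb R\to[-1,1]$ a *sigmoid* if it is odd, nondecreasing, and concave on $[0,\infty)$. A jump at $0$ is allowed. For $y,m\in\ell^2$, we say that $m$ is a *response* to $y$ if there are a sigmoid $f$ and numbers $\varsigma,D>0$ such that, with $h:=y\cdot\eta$ and $\mathcal M(x):=\mathbb Ef(x+\varsigma z)$,
$$m_\mu=\mathbb E[\eta_\mu\mathcal M(h)]\ \ \text{for all }\mu,\qquad\mathbb E\,\mathcal M'(h)=1-D,\qquad\varsigma^2D^2=\alpha\,\mathbb Ef(h+\varsigma z)^2.\tag{3.1}$$
For $y=m$ and $f(x)=\tanh(\beta x)$, these are the replica symmetric equations of [4]. By the inequalities of Bessel and Jensen, (3.1) implies
$$|m|^2\le\mathbb E\,\mathcal M(h)^2\le\mathbb Ef(h+\varsigma z)^2=\varsigma^2D^2/\alpha.\tag{3.2}$$

**Proposition 3.1.** *For every $\alpha>0$ and $T\ge0$, each well is a response to itself.*

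We prove a slightly more general statement at positive temperature, which will also cover $T=0$.

**Lemma 3.2.** *Let $T>0$ and $y\in\ell^2$. If $m\ne0$ is a local maximum of $m'\mapsto y\cdot m'+T\Phi(m')$ with finite value, then $m$ is a response to $y$.*

*Proof.* Let $\lambda:=\beta y$, and choose $\tau$ with $\Phi(m)=\Phi(\tau;m)$. Fix $\bar s\in(s_\tau,\tau)$, and let $\nu$ be the minimizer in (2.2). Start $X$ from $\lambda\cdot\eta$, and put
$$Q(s):=\mathbb E\big[\partial_u\phi_\nu(s,X_s)^2\big],\qquad R(s):=\frac\alpha2\int_0^s\frac{ds'}{\mathsf d(s')^2}.$$

*Step 1: the overlaps.* The concave function $m'\mapsto\lambda\cdot m'+\Phi(\tau;m')$ has a local, hence global, maximum at $m$. By duality,
$$\lambda\cdot m+\Phi(m)=F(\tau,\lambda),$$
so $m$ is a subgradient of $F(\tau,\cdot)$ at $\lambda$. The objective in (2.2), with $\nu$ frozen, lies above $F(\tau,\cdot)$ and touches it at $\lambda$. Therefore
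$$m_\mu=\mathbb E[\eta_\mu\Psi_\nu'(\lambda\cdot\eta)].\tag{3.3}$$

*Step 2: the radius.* For $\tau'$ near $\tau$, let $\nu'$ be the minimizer at $(\tau',\lambda)$, and let $m'$ be a subgradient of $F(\tau',\cdot)$ at $\lambda$. As in Step 1, $m'$ is given by (3.3) with $\nu'$ in place of $\nu$. As $\tau'\to\tau$, compactness and uniqueness give $\nu'\to\nu$. Then $|m'-m|\to0$, by (A) and Bessel's inequality. Local maximality now gives
$$F(\tau',\lambda)=\lambda\cdot m'+\Phi(\tau';m')\le\lambda\cdot m+\Phi(m)=F(\tau,\lambda).$$
Using $\nu'$ as a trial at $\tau$, we deduce $\mathcal S(\tau',\nu')\le\mathcal S(\tau,\nu')$. We divide by $\tau'-\tau$ and let $\tau'\to\tau$ from both sides. This yields $\partial_\tau\mathcal S(\tau,\nu)=0$, that is,
$$R(\bar s)=1-T+\frac{\alpha}{2\,\mathsf d(\bar s)}.\tag{3.4}$$

*Step 3: the measure.* This is the usual first-order condition for a Parisi measure; compare [5]. Let $\tilde\nu$ be a law on $[0,\bar s]$, and put $\nu_\theta:=\nu+\theta(\tilde\nu-\nu)$.

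The difference $\phi_{\nu_\theta}-\phi_\nu$ solves a linear backward heat equation with zero terminal value. Its drift is $\nu[0,s](\partial_u\phi_{\nu_\theta}+\partial_u\phi_\nu)$, and its source is $\theta(\tilde\nu-\nu)[0,s](\partial_u\phi_{\nu_\theta})^2$. We apply the Feynman–Kac formula and let $\theta\downarrow0$, using (A). We differentiate $\mathcal S$ directly, using Fubini's theorem. Minimality of $\nu$ gives
$$\int_0^{\bar s}(\tilde\nu-\nu)[0,s]\,\big(Q(s)-R(s)\big)\,ds\ge0 .$$
Let $J(s):=\int_s^{\bar s}(Q-R)$, which is a $C^1$ function. Taking point masses for $\tilde\nu$ shows that $J\ge\int J\,d\nu$. Hence every point of $\operatorname{supp}\nu$ minimizes $J$.

By (3.3), $J'(0)=-Q(0)\le-|m|^2<0$, so $s_0:=\min\operatorname{supp}\nu$ is positive. The support also stays below $\bar s$. It thus consists of interior minima, and
$$Q=R\quad\text{on }\operatorname{supp}\nu.\tag{3.5}$$

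*Step 4: the equations.* Put
$$f(x):=\partial_u\phi_\nu(s_0,\beta x),\qquad\varsigma:=T\sqrt{2s_0},\qquad D:=\frac{\alpha\beta}{2\,\mathsf d(0)}.$$
By (A), applied to the translate of $\nu$ by $-s_0$, the function $f$ is a sigmoid. On $[0,s_0)$ the Parisi equation is the heat equation, so $\mathcal M(x)=\Psi_\nu'(\beta x)$. Thus (3.3) is the first equation of (3.1).

Since $\mathsf d'(s)=-\nu[0,s]$ almost everywhere, (3.5), an integration by parts and (3.4) give
$$\int Q\,d\nu=\int R\,d\nu=R(\bar s)-\frac\alpha2\Big(\frac1{\mathsf d(\bar s)}-\frac1{\mathsf d(0)}\Big)=1-T+TD .$$
With (2.1), this is the second equation. Finally, $\mathsf d$ is constant on $[0,s_0]$, so
$$\mathbb Ef(h+\varsigma z)^2=Q(s_0)=R(s_0)=\frac{\alpha s_0}{2\,\mathsf d(0)^2}=\frac{\varsigma^2D^2}\alpha .\qquad\square$$

*Proof of Proposition 3.1.* Let $m$ be a well. For $T>0$,
$$m\cdot m'+T\Phi(m')=\Lambda_T(m')-\tfrac12|m'-m|^2+\tfrac12|m|^2 .\tag{3.6}$$
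So at positive temperature, Lemma 3.2 applies with $y=m$.

Now let $m$ maximize $\Lambda_0$ on a closed $\ell^2$ ball centred at $m$. For $T>0$, the function (3.6) is weakly upper semicontinuous, so it has a maximizer $m^T$ on this ball. By (2.5), $|m^T-m|^2\le2T\log2$. For small $T$, Lemma 3.2 shows that $m^T$ is a response to $m$, with some data $(f_T,\varsigma_T,D_T)$.

We have $D_T\le1$, and $\varsigma_TD_T\ge\sqrt\alpha\,|m^T|$ by (3.2). Also $|\mathcal M_T(x)|\le|x|/\varsigma_T$, so (3.2) gives $\varsigma_T\le|m|/|m^T|$. Hence $\varsigma_T$ and $D_T$ stay in a compact subset of $(0,\infty)$. Along a sequence $T\to0$ they converge, and $f_T$ converges pointwise to a sigmoid by Helly's theorem. Writing $\mathcal M_T$, $\mathcal M_T'$ and the last expectation in (3.1) as integrals against Gaussian kernels, we pass to the limit by dominated convergence. □

## 4. Upper bounds on the order

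In this section, we prove Theorems 1.2 and 1.3 from (3.1) with $y=m$.

We measure fields in units of $\varsigma$. That is, we put $b_\mu:=|m_\mu|/\varsigma$, absorb the signs into $\eta$, and replace $f(x)$ by $f(\varsigma x)/\varsigma$. The new $f$ is bounded, odd, nondecreasing and concave on $[0,\infty)$. Now $h=\sum_\mu b_\mu\eta_\mu$ and $\mathcal M=g*f$, and (3.2) reads
$$\sum_\mu b_\mu^2\le\mathbb Ef(h+z)^2=D^2/\alpha.\tag{4.1}$$
Fix $\mu$ with $b:=b_\mu>0$, and let $h':=h-b\eta_\mu$. Averaging over $\eta_\mu$ in the first two equations of (3.1) gives
$$\frac1{2b}\int_{-b}^b\mathbb E\,\mathcal M'(h'+x)\,dx=1,\qquad\frac12\,\mathbb E\big[\mathcal M'(h'-b)+\mathcal M'(h'+b)\big]=1-D.\tag{4.2}$$

### 4.1. The gap

**Lemma 4.1.** *With $\kappa:=\sqrt{3/20}$, we have $D\le b^2/2$ and $D<\kappa b$.*

*Proof.* The function $p(x):=\mathbb E\,\mathcal M'(h'+x)$ is the convolution of $g$ with a finite, positive, symmetric measure $\zeta$. Hence
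$$p(x)e^{x^2/2}=\int\cosh(xt)\,g(t)\,\zeta(dt)$$
is even and nondecreasing in $|x|$. By (4.2), $p(b)=1-D$ and $\int_0^bp=b$. Therefore
$$1\le(1-D)K(b),\qquad K(b):=\frac{e^{b^2/2}}b\int_0^be^{-x^2/2}dx=\sum_{k\ge0}\frac{b^{2k}}{(2k+1)!!}.$$
As $K(b)\le e^{b^2/2}$, the first claim follows.

For the second, since $D<1$, it suffices to show that $K(b)<1/(1-\kappa b)$ on $(0,1/\kappa)$. Equivalently, we must show that
$$P(b):=\frac{b\,e^{-b^2/2}}{1-\kappa b}-\int_0^be^{-x^2/2}dx$$
is positive there. We have $P(0)=0$ and, with $x=\kappa b$,
$$P'(b)=\frac{e^{-b^2/2}\,x\,\big(x^2-(1+\kappa^2)x+2\kappa^2\big)}{\kappa^2(1-x)^2}=\frac{e^{-b^2/2}\,x\,(x-\frac25)(x-\frac34)}{\kappa^2(1-x)^2}.$$
So we only need to check the point $x=3/4$. There $b^2=15/4$, and the claim is $K(b)<4$.

The first seven terms of the series are at most $1$, $1.25$, $0.9375$, $0.5023$, $0.2093$, $0.0714$ and $0.0206$. Each later term is at most a quarter of the previous one. Thus $K(b)\le3.9705+\frac43(0.0206)<4$. □

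*Proof of Theorem 1.2.* If $b_\mu>0$, then Lemma 4.1 and (4.1) give $b_\mu^2>\frac{20}3D^2\ge\frac{20}3\alpha\sum_{\mu'}b_{\mu'}^2$. Summing over the nonzero coordinates bounds the order. □

### 4.2. The theta function

The two expressions in (4.2) differ by the error of the trapezoid rule. With
$$\mathcal T\varphi(x):=\frac1{2b}\int_{x-b}^{x+b}\varphi-\frac{\varphi(x-b)+\varphi(x+b)}2,$$
they give
$$D=\mathbb E\,\mathcal T\mathcal M'(h').\tag{4.3}$$

We use two classical facts. First, by Jacobi's triple product, the periodized Gaussian $\sum_lg(x+2bl)$ is smallest at $x=b$. Hence, for every $x$,
$$\sum_{l\in\mathbb Z}\mathcal Tg(x+2bl)=\frac1{2b}-\sum_{l\in\mathbb Z}g(x+b+2bl)\le\frac{1/b-\vartheta(1/b)}2\le\frac{\rho_*}2.\tag{4.4}$$
The second is Erdős's form of the Littlewood–Offord inequality [7]. If a sum of independent signs has $k$ coefficients that are at least $b$, then it falls in a given half-open interval of length $2b$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}$.

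*Proof of Theorem 1.3.* By Theorem 1.2, we may assume that $n$ is large and $c_*\le\alpha n\le3/20$. All constants below are universal. Order the coefficients as $b_1\ge\dots\ge b_n>0$.

*Step 1: a block of nearly equal overlaps.* By (4.1) and Lemma 4.1, $\alpha n\,b_n^2\le D^2\le b_n^4/4$. Thus $b_n\ge c$ and $D\ge c$. Also, (4.1) gives $b_\mu\le C$ for $\mu\ge n/2$.

Let $j:=\lfloor n^{1/3}\rfloor$. Cut the last $(j+1)\lfloor\sqrt n\rfloor$ indices into consecutive blocks of length $j+1$. In one of the blocks, the coefficients differ by at most $C/\sqrt n$. Let $\mu$ be its first index, let $\mathcal J$ be the rest of the block, and put $b:=b_\mu\in[c,C]$. We use (4.3) at this $\mu$, and write
$$h'=h''+\sum_{i\in\mathcal J}b_i\eta_i .$$
The sum $h''$ has $\mu-1=n-O(n^{5/6})$ coefficients that are at least $b$. So each of $h''$, $h'$ and $h+z$ falls in a half-open interval of length $2b$ with probability at most
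$$\omega=\sqrt{\frac2{\pi n}}\,\big(1+O(n^{-1/6})\big).\tag{4.5}$$

*Step 2: removing the sigmoid.* Let $\bar f:=f(n^{1/4})$. By (4.5), $\mathbb P(|h+z|<n^{1/4})=O(n^{-1/4})$. So (4.1) gives
$$\bar f\le\frac D{\sqrt\alpha}\big(1+O(n^{-1/4})\big)\le C\sqrt n.\tag{4.6}$$
The measure $df$ consists of a possible atom at $0$ and an even density $f'$ that is nonincreasing in $|x|$. By concavity, $f'\le\ell:=n^{-1/4}\bar f$ outside $[-n^{1/4},n^{1/4}]$. Hence $df=\min(f',\ell)\,dx+\zeta$, where $\zeta$ is a positive measure of mass at most $2\bar f$.

The function $\varphi:=g*\min(f',\ell)$ has total variation at most $2\ell$. Since $|\mathcal T\varphi(x)|\le\int_{x-b}^{x+b}|\varphi'|$, (4.5) gives $\mathbb E|\mathcal T\varphi(h')|\le2\ell\omega=O(n^{-1/4})$. As $\mathcal M'=\varphi+g*\zeta$, we obtain from (4.3)
$$D\le2\bar f\,\sup_t\big(\mathbb E\,\mathcal Tg(h'-t)\big)_++O(n^{-1/4}).\tag{4.7}$$

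*Step 3: periodization.* The function $\mathcal Tg$ and its derivative are bounded by $Ce^{-|x|}$, and (4.5) gives $\sup_t\mathbb Ee^{-|h''-t|}\le C\omega$. Replacing each $b_i$, $i\in\mathcal J$, by $b$ moves $h'$ by at most $Cj/\sqrt n\le Cn^{-1/6}$. Therefore
$$\mathbb E\,\mathcal Tg(h'-t)\le\mathbb E\,A(h''-t)+C\omega n^{-1/6},\qquad A(x):=\sum_k\pi_k\,\mathcal Tg(x+bk).$$
Here $k$ runs over $j+2\mathbb Z$, and $\pi_k$ is the probability that $j$ signs add up to $k$.

The intervals $I_k:=[-bk-b,-bk+b)$ partition $\mathbb R$. For $x\in I_k$, we write $\pi_{k+2l}=\pi_k+(\pi_{k+2l}-\pi_k)$ and use (4.4) to get
$$A(x)\le\frac{\rho_*}2\pi_k+C\sum_le^{-c|l|}\,|\pi_{k+2l}-\pi_k| .$$
By unimodality, $\sum_k|\pi_{k+2l}-\pi_k|\le2|l|\max_k\pi_k\le C|l|/\sqrt j$. Each $I_k$ contains $h''-t$ with probability at most $\omega$. Summing over $k$, we find
$$\mathbb E\,\mathcal Tg(h'-t)\le\omega\Big(\frac{\rho_*}2+O(n^{-1/6})\Big)\quad\text{for every }t.$$
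With (4.5), (4.6) and (4.7), this gives $D\le D\sqrt{c_*/(\alpha n)}+O(n^{-1/6})$. Since $D\ge c$, the theorem follows. □

## 5. Wells of large order

In this section, we prove Theorem 1.4, and then Theorem 1.5.

### 5.1. Setting

Fix $c_0\in(0,c_*)$. The notation $o(1)$ refers to $n\to\infty$ and $\alpha n\to c_0$. Put $a:=\sqrt{2/(\pi n)}$, so that
$$\sqrt\alpha/a\to\rho:=\sqrt{\pi c_0/2}<\rho_* .$$
Let $w\in\ell^2$ vanish beyond the index $n$. Its first $n$ coordinates are $(1,\dots,1)$ if $n$ is odd, and $(2,1,\dots,1)$ if $n$ is even. In both cases $S:=w\cdot\eta$ takes only odd values. By Stirling's formula and the central limit theorem,
$$\max_k\mathbb P(S=k)\le Ca,\qquad\mathbb P(S=k)/a\to1\ \text{ for fixed odd }k,\qquad\mathbb E|S|=a|w|^2(1+o(1)).\tag{5.1}$$
Let $\Gamma(u):=2\sum_{k\text{ odd}}\mathbb E(uz-|k|)_+$, so that $\Gamma(0)=0$ and $\Gamma'=\vartheta$. By (5.1), uniformly for bounded $u>0$,
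$$\mathbb E|S+uz|-\mathbb E|S|=a(\Gamma(u)+o(1)),\qquad\mathbb E[z\operatorname{sgn}(S+uz)]=a(\vartheta(u)+o(1)).\tag{5.2}$$

### 5.2. Upper and lower bounds for $L$

**Lemma 5.1.** (a) *If $\Lambda_0(m)>-\infty$ and $\lambda\in\ell^2$, then*
$$\sqrt\alpha\le L(m)\le\sqrt\alpha+\mathbb E|\lambda\cdot\eta+z|-\lambda\cdot m .$$

(b) *Let $u>0$, $\epsilon:=\operatorname{sgn}(S+uz)$ and $m_\mu:=\mathbb E[\eta_\mu\epsilon]$. Then $\Lambda_0(m)>-\infty$ and*
$$L(m)\ge\sqrt\alpha\,\mathbb E[\epsilon\operatorname{sgn}S]+\mathbb E[\epsilon z].$$

*Proof.* (a) For finitely supported $\lambda$, take $u=\lambda\cdot\eta$ in (C). The general case follows by continuity.

(b) Let $r\ge n$ and $t_\eta:=\mathbb E_z\epsilon$, so that $m(t)=m_{\le r}$. Let $S_i$ be the value of $S$ at the type of site $i$. Put $\bar\sigma_i:=\operatorname{sgn}S_i$ and $e:=G\bar\sigma/|G\bar\sigma|$. The action of $G$ on $\bar\sigma^\perp$ is independent of $G\bar\sigma$, so
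$$G^Te=\frac{|G\bar\sigma|}N\,\bar\sigma+\mathbf z-\frac{\mathbf z\cdot\bar\sigma}N\,\bar\sigma$$
for a standard Gaussian vector $\mathbf z\in\mathbb R^N$.

Take $\sigma_i:=\operatorname{sgn}(S_i+u\mathbf z_i)$. By the law of large numbers, the type magnetizations of $\sigma$ tend to $t$, and $\sigma\cdot G^Te/N$ tends to the claimed bound. Also $|G\sigma|\ge\sigma\cdot G^Te$. The maximum of $|G\sigma|/N$ on a slice is $N^{-1/2}$-Lipschitz in $G$, so it concentrates on all slices at once. By (C), $L_r(t)$ is at least the claimed bound. The maximum in the definition of $L$ does not increase with $r$, since refining the types subdivides the slices and adds constraints. This proves (b). □

The next lemma says that small overlaps orthogonal to $w$ act like additional Gaussian noise, to the precision $a$ that we need.

**Lemma 5.2.** *Let $v\in\ell^2$ satisfy $v\cdot w=0$ and $|v|\le1$, and put $Y:=v\cdot\eta+(1-|v|^2)^{1/2}z$. Uniformly in $v$, and in $u$ in a compact subset of $(0,\infty)$,*
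$$\big|\mathbb E|S+uY|-\mathbb E|S+uz|\big|\le a\big(C|v|_\infty^{1/2}|v|^2+o(1)\big).$$

*Proof.* With $c_\mu:=w_\mu+uv_\mu$, the characteristic function of $S+uY$ is
$$\chi_v(k)=e^{-u^2k^2(1-|v|^2)/2}\prod_\mu\cos(kc_\mu).$$
Since $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos kx)k^{-2}dk$, it suffices to bound $\int|\chi_v-\chi_0|\,k^{-2}dk$. Note that $n-O(1)$ of the $c_\mu$ lie in $[\frac12,\frac32]$.

*The interval $|k|\le\pi/2$.* Here $|\chi_v|,|\chi_0|\le e^{-cnk^2}$, so the range $|k|>1/(2+u)$ is negligible. In the remaining range, write $\log\cos\theta=-\theta^2/2+\psi(\theta)$, where $|\psi'(\theta)|\le C|\theta|^3$ for $|\theta|\le1$. The quadratic terms of $\log\chi_v$ and $\log\chi_0$ agree, because $v\cdot w=0$. Thus
$$|\log\chi_v-\log\chi_0|\le Ck^4\sum_\mu|v_\mu|\,(w_\mu^3+|v_\mu|^3)\le C\sqrt n\,k^4 .$$
The contribution is at most $C\sqrt n\int k^2e^{-cnk^2}dk=O(1/n)=o(a)$.

*The other intervals.* Let $k=\pi j+y$, with $j$ a nonzero integer and $|y|\le\pi/2$. Put $\theta_\mu:=w_\mu y+ukv_\mu$. As $\sum_\mu w_\mu$ is odd, $\prod_\mu\cos(kc_\mu)=(-1)^j\prod_\mu\cos\theta_\mu$. Replacing each $\cos\theta_\mu$ by $e^{-\theta_\mu^2/2}$ turns $\chi_v$ into
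$$\chi^*(k):=(-1)^je^{-(|w|^2y^2+u^2k^2)/2},$$
which does not depend on $v$. It thus suffices to compare $\chi_v$ with $\chi^*$, including for $v=0$.

Let $\|\theta\|$ be the distance from $\theta$ to $\pi\mathbb Z$, and let $\Pi:=\exp(-\frac12\sum_\mu\|\theta_\mu\|^2)$. Both $\cos\theta$ and $e^{-\theta^2/2}$ are at most $e^{-\|\theta\|^2/2}$ in absolute value, and they differ by at most $\theta^4/8$. Telescoping the product gives
$$|\chi_v-\chi^*|\le C\,\Pi\,\Big[\min(1,ny^4)+e^{-cj^2(1-|v|^2)}\min\big(1,j^4|v|_\infty^2|v|^2\big)\Big].\tag{5.3}$$

We have $\|\theta_\mu\|=\|kc_\mu\|$. Hölder's inequality over the indices with $c_\mu\in[\frac12,\frac32]$ therefore gives $\int\Pi\,dy\le Ca$ for every $j$. For $w_\mu=1$ we also have $\|\theta_\mu\|^2\ge y^2/2-u^2k^2v_\mu^2$, so
$$\Pi\le e^{u^2k^2/2-(n-1)y^2/4}.$$
Hence the first term of (5.3) has integral $o(a)$ for each fixed $j$, and at most $Ca$ for all $j$. Summed against $j^{-2}$, it contributes $o(a)$.

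The second term contributes at most
$$Ca\sum_{j\ge1}e^{-cj^2(1-|v|^2)}\min\big(j^{-2},\,j^2|v|_\infty^2|v|^2\big).$$
This is at most $Ca|v|_\infty^2|v|^2$ if $|v|^2\le\frac12$, and at most $Ca|v|_\infty^{1/2}$ in every case. Together these give the claim. □

### 5.3. The barrier

For $m\in\ell^2$, let $m^\perp$ be its component orthogonal to $w$, and let
$$x=x(m):=(\mathbb E|S|-w\cdot m)/a.$$
Suppose that $\Lambda_0(m)>-\infty$. Then $x\ge0$, by Lemma 5.1(a) with $\lambda$ a large multiple of $w$. Put $s:=(|m^\perp|^2+L(m)^2)^{1/2}$, so that $2\Lambda_0(m)=(w\cdot m)^2/|w|^2+s^2$. By (5.1), for bounded $x$,
$$\hat\Lambda(m):=\frac1{a^2}\Big(\Lambda_0(m)-\frac{(\mathbb E|S|)^2}{2|w|^2}\Big)=-x+\frac{s^2}{2a^2}+o(1).\tag{5.4}$$

The limiting profile is the curve
$$\bar x(u):=u\vartheta(u)-\Gamma(u),\qquad\mathcal E(u):=-\bar x(u)+\tfrac12\big(\rho+\vartheta(u)\big)^2 .$$
We have $\bar x'=u\vartheta'>0$ and $\mathcal E'(u)=\vartheta'(u)\,\big(\rho-u+\vartheta(u)\big)$. Let $u_1$ attain the maximum in (1.1). Then $\rho<\rho_*<u_1$ and $\mathcal E'(u_1)<0$. This is where the assumption $c_0<c_*$ enters.

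Let $u_0$ maximize $\mathcal E$ on $[\rho,u_1]$. Then $u_0<u_1$, and we can choose $u_2\in(u_0,u_1)$ with $\max_{[u_2,u_1]}\mathcal E<\mathcal E(u_0)$. For a small $\varepsilon\in(0,\min(\rho,\frac14))$, put
$$V:=\{x\le\bar x(u_1),\ |m^\perp|_\infty\le\varepsilon a\},\qquad U:=\{x<\bar x(u_2),\ |m^\perp|_\infty<\varepsilon a/2\}.$$
For the sup norm, $V$ is closed, $U$ is open, and $U$ is at positive distance from the complement of $V$.

**Proposition 5.3.** *If $\varepsilon$ is small enough, there is $\Delta>0$ such that, for $n$ large and $\alpha n$ close to $c_0$, some $m^\circ\in U$ satisfies*
$$\Lambda_0(m^\circ)\ge\sup_{V\setminus U}\Lambda_0+2\Delta/n .$$

*Proof. Upper bound.* Let $m\in V$ with $\Lambda_0(m)>-\infty$, and write $L=L(m)$. Define $u\in[\rho,u_1]$ by $\bar x(u)=\max(x,\bar x(\rho))$, and put $E:=\rho+(x+\Gamma(u))/u$. Then
$$-x+E^2/2\le\mathcal E(u).\tag{5.5}$$
Indeed, equality holds when $x=\bar x(u)$. When $u=\rho$, the left side is nondecreasing in $x\ge0$, since its derivative is $E/\rho-1$.

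We apply Lemma 5.1(a) with $\lambda=(sw/u+m^\perp)/L$ and multiply by $L$. With $v:=m^\perp/s$ and $Y$ as in Lemma 5.2, the result is
$$s^2\le\sqrt\alpha\,L+\frac su\big(\mathbb E|S+uY|-\mathbb E|S|+ax\big).$$
We divide by $sa$ and use $L/s\le1-|v|^2/2$, (5.2) and Lemma 5.2. This gives
$$\frac sa\le E-\frac\rho2|v|^2+C|v|_\infty^{1/2}|v|^2+o(1).$$
Since $s\ge\sqrt\alpha$, we have $|v|_\infty\le2\varepsilon/\rho$. We fix $\varepsilon$ so small that $C(2\varepsilon/\rho)^{1/2}\le\rho/4$. Then
$$\frac sa+\frac\rho4|v|^2\le E+o(1),$$
and in particular $c\le s/a\le C$. Squaring and using (5.4) and (5.5), we obtain
$$\hat\Lambda(m)\le\mathcal E(u)-c\,|m^\perp|^2/a^2+o(1).$$
On $V\setminus U$, either $u\ge u_2$ or $|m^\perp|\ge\varepsilon a/2$. Hence $\hat\Lambda\le\mathcal E(u_0)-c+o(1)$ there.

*Lower bound.* Let $m^\circ$ be the point of Lemma 5.1(b) with $u=u_0$. Since $w\cdot m^\circ+u_0\mathbb E[\epsilon z]=\mathbb E|S+u_0z|$, (5.2) gives $x(m^\circ)=\bar x(u_0)+o(1)$.

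The coordinates of $m^\circ$ beyond $n$ vanish. For $\mu\le n$,
$$m_\mu^\circ=\mathbb P\big(|S-w_\mu\eta_\mu+u_0z|<w_\mu\big)=w_\mu a\,(1+o(1)).$$
Indeed, $S-w_\mu\eta_\mu$ lives on a lattice of spacing $2$, with point masses as in (5.1), and the random interval almost surely contains $w_\mu$ lattice points. Thus $|(m^\circ)^\perp|_\infty=o(a)$, and $m^\circ\in U$.

Finally, $\mathbb E[\epsilon\operatorname{sgn}S]\to1$. So Lemma 5.1(b) and (5.2) give $s\ge L(m^\circ)\ge a(\rho+\vartheta(u_0)-o(1))$. By (5.4), $\hat\Lambda(m^\circ)\ge\mathcal E(u_0)-o(1)$. As $a^2=2/(\pi n)$, the proposition follows. □

*Proof of Theorem 1.4.* We now fix $n$ and $\alpha$. Call $m$ *sorted* if its coordinates beyond $n$ are nonnegative and nonincreasing. The sorted points of a closed $\ell^2$ ball form a compact set for the sup norm. Sorting preserves membership in $U$ and in $V$, and by Lemma 2.1 and (2.5) it preserves $\Lambda_T$.

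(a) By upper semicontinuity, $\Lambda_T$ attains its maximum on $V$ at some $m$. For $T\le\Delta/n$, Proposition 5.3 and (2.5) show that $m\in U$. So $m$ is a well.

Since $w\cdot m/|w|^2=a(1+o(1))$, the first $n$ coordinates of $m$ are at least $a/2$. Also $|m|^2\ge(w\cdot m)^2/|w|^2\ge1/2$. By Theorem 1.2, every nonzero coordinate exceeds $\sqrt\alpha$ in absolute value. The coordinates beyond $n$ are at most $\varepsilon a<\sqrt\alpha$ in absolute value, so they vanish. Hence the order is $n$.

(b) Let $c':=\Lambda_0(m^\circ)-3\Delta/(2n)$, and let $\mathcal K$ be the compact set of sorted points of $V\setminus U$ with $|m|\le C_0$. We apply Proposition 1.1(b) at $T=0$ to each point of $\mathcal K$, then truncate the centre and shrink the radius. This shows that the point is interior to a ball $B$ with finitely supported centre such that w.o.p. $p_N(B)\le c'$. Finitely many of these balls cover $\mathcal K$.

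Signed permutations of the patterns $\mu>n$ preserve the law of the model, and each of our balls has only polynomially many images under them. These images contain every $m(\sigma)\in V\setminus U$ with $|m(\sigma)|\le C_0$. Hence w.o.p. $p_N(V\setminus U)\le c'$. By Proposition 1.1(a), w.o.p. $p_N(U)\ge\Lambda_0(m^\circ)-\Delta/(2n)$. This proves (b). □

### 5.4. The capacities

*Proof of Theorem 1.5.* Parts (a) and (b) follow from Theorems 1.2, 1.3 and 1.4. For the lower bounds, take $\alpha=c_0/n$ in (a) and $n=\lfloor c_0/\alpha\rfloor$ in (b), and let $c_0\uparrow c_*$. The first sentence of (c) is Theorem 1.2 with $n\ge2$.

For the rest, let $\Phi^G$ be the one-type case of (B). It is continuous and nonincreasing on $[0,1]$ [14, Theorem 4.9(c)]. The merging inequality [14, Theorem 6.2] states that
$$\Phi_r(t)\le\Phi^G\Big(\big((\mathbb Et_\eta)^2+|m(t)|^2\big)^{1/2}\Big).$$
With (2.4), this gives $\Phi(m)\le\Phi^G(|m|)$ for $|m|\le1$. Equality holds at $m=(x,0,\dots)$, as we see by taking $t_\eta=x\eta_1$ and using that $W_\nu$ is even.

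Thus $\Lambda_T(m)\le\Lambda_T^G(|m|)$, with equality on the first axis, where $\Lambda^G_T(x):=x^2/2+T\Phi^G(x)$. By (2.5), the same holds in the limit $T=0$. Up to the factor $T$, the function $\Lambda_T^G$ is the Gaussian-row profile of [14]. By [14, Theorem 1.4], its wells define $\alpha_{\mathrm c}(T)$.

Suppose that $\Lambda_T^G(x_2)>\Lambda_T^G(x_1)$ for some $0<x_1<x_2\le1$. A maximizer $x$ of $\Lambda_T^G$ on $[x_1,1]$ then exceeds $x_1$, and $(x,0,\dots)$ is a well of order one. Theorem 1.2 gives $\alpha<3/20$, which proves (d). At $T=0$, such a pair $x_1,x_2$ exists for every $\alpha\le0.138198129$ by [14, Theorem 1.4(d)], which completes (c). □

## Use of AI

An AI system produced the statements, proofs and text of this paper. They have not been refereed.
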